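# Regret Based Dynamics in Weakly Acyclic Games: Convergence Without Inertia and a Logarithmic Memory Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regret based dynamics let each agent in a multi-agent system choose actions using only its own regrets. Marden, Arslan and Shamma proved that these dynamics reach a pure Nash equilibrium almost surely in weakly acyclic games without payoff ties, provided that the players have inertia and discount the past at a fixed rate. They expected both provisions to be unnecessary. We show that inertia can be removed: at every fixed discount rate, convergence holds for all rules that give a fixed share of probability to each action of largest regret. The memory may also grow without bound, but only slowly. With inertia, and with memory length $h_k$ at step $k$, these rules converge in all weakly acyclic games without ties *if and only if* $\liminf h_k/\log k=0$. Without inertia, regret matching converges for integer memory lengths with $\liminf h_k\log h_k/\log k=0$. This gives a form of regret matching that has no regret against arbitrary opponents and reaches a pure Nash equilibrium almost surely in every such game.

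**Keywords:** Game theory; Multiagent learning; Regret matching; Weakly acyclic games

## 1. INTRODUCTION

Regret matching [7, 8] asks little of a player. He stores one number per action and chooses actions in proportion to the positive parts of these numbers. In return, his average regret vanishes whatever the other players do. This guarantee concerns time averages, however, and the designer of a multi-agent system usually wants the actions themselves to settle.

Marden, Arslan and Shamma [11] obtained such a guarantee for weakly acyclic games in which no player is ever indifferent between two actions. They added two features to regret matching and related rules. Past regrets are discounted at a constant rate, and each player repeats his previous action with a probability bounded away from zero. Their Theorem 4.1 gives almost sure convergence to a pure Nash equilibrium, but the modified rules no longer come with a no-regret guarantee against arbitrary opponents. They conjectured that similar results hold without either feature.

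Other convergence results for weakly acyclic games concern adaptive play [16], regret matching with bounded memory [12], inertial best replies [13], and satisficing processes [15]. Fudenberg and Levine [5] use limited memory to construct different procedures that combine a weighted form of universal consistency with convergence to strict equilibria. For undiscounted regret matching, convergence is known in narrower classes, such as two-player potential games [14]. Recent positive results for $n$-player potential games [1, 4, 10] assume that players observe expected payoffs against mixed strategies.

The closest negative result is due to Lin, Qian, Shi and Li [10, Proposition 9]. They give a $4\times4$ identical interest game in which undiscounted regret matching, with sampled actions and no inertia, avoids the pure equilibria with positive probability. Their game has payoff ties, so it lies outside the hypotheses of [11]. It also leaves open which of the two added features is needed, and to what extent.

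In this paper we address these questions.

1. **Inertia is not needed.** At every constant discount rate, the theorem of [11] holds without inertia for a class of rules that includes both examples given there.
2. **Fading memory is needed, and the threshold is logarithmic.** With inertia, we characterize the nondecreasing memory lengths that give convergence in all weakly acyclic games without ties. Every other schedule fails in a $3\times2$ game, with or without inertia. Without inertia, our sufficient condition is within a factor $\log\log k$ of this threshold.
3. **No-regret can be kept.** Regret matching with slowly growing memory and no inertia is a no-regret algorithm and converges in all these games.

We also weaken the assumption on ties: only the equilibria at the ends of the improvement paths must be strict.

Section 2 describes the games. Section 3 recalls regret matching and presents the $3\times2$ example. Section 4 defines the dynamics and states the theorems. Section 5 illustrates their consequences, and Section 6 concludes. The proofs are in the Appendix.

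### Notation

- $|A|$ is the size of a finite set $A$, and $I\{\cdot\}$ is the indicator function.
- For a vector $x$, we write $x^a$ for its coordinates, $\max x$ for the largest coordinate, and $[x]^+$ for the coordinatewise positive part.
- Logarithms are natural.

## 2. SETUP

### 2.1 Finite Strategic-Form Games

There are $n$ players. Player $i$ has an action set $Y_i$ with $2\le|Y_i|\le m$ and a utility function $U_i:Y\to\mathbf R$, where $Y=Y_1\times\dots\times Y_n$. His gain from switching to action $a$ at the profile $y$ is
$$r_i^a(y):=U_i(a,y_{-i})-U_i(y).$$
A profile $y$ is a *pure Nash equilibrium* if all these gains are nonpositive. It is *strict* if $r_i^a(y)<0$ for all $i$ and all $a\ne y_i$. The game has *no ties* if $r_i^a(y)\neq0$ for all $i$, $y$ and $a\neq y_i$.

### 2.2 Weakly Acyclic Games

In a *better reply path*, one player at a time switches to an action with positive gain. A game is *weakly acyclic* if such a path leads from every profile to a pure Nash equilibrium. We use the following condition, which allows ties and, as in [15], simultaneous moves.

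**ASSUMPTION 2.1.** *For every $y\in Y$ there is a path $y=y^1,\dots,y^L$, $L\geq1$, ending at a strict equilibrium, such that $r_i^{y_i^{l+1}}(y^l)>0$ whenever $y_i^{l+1}\ne y_i^l$.*

Every weakly acyclic game without ties satisfies Assumption 2.1. Some strictness is unavoidable: if all utilities are constant, the dynamics below randomize forever.

### 2.3 Repeated Games

The game is played at steps $k=1,2,\dots$, and $y(k)$ is the profile at step $k$. The first profile is arbitrary. Given the past, the players draw their actions independently. After step $k$, player $i$ observes the vector $r_i(y(k))=(r_i^a(y(k)))_{a\in Y_i}$.

## 3. REGRET MATCHING

In regret matching, player $i$ computes the average $x$ of his past vectors $r_i(y(t))$. He then plays action $a$ with probability
$$\frac{[x^a]^+}{\sum_b[x^b]^+},\tag{1}$$
or uniformly if $[x]^+=0$.

Consider the game $G_M$ of Figure 1, where $M>0$ and player 1 chooses the row.

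| | $A$ | $B$ |
|---|---|---|
| $A$ | $1,\ 0$ | $0,\ 1$ |
| $B$ | $0,\ 1$ | $1,\ 0$ |
| $E$ | $2,\ 1$ | $-M,\ 0$ |

**Figure 1: The game $G_M$.**

This game has no ties, and its only pure equilibrium is $(E,A)$. It is weakly acyclic, as shown by the paths
$$(A,B)\to(B,B)\to(B,A)\to(E,A),\qquad (A,A)\to(E,A),\qquad (E,B)\to(E,A).$$

The first two rows form matching pennies, and $E$ is an exit from it. For large $M$, the regret for $E$ is positive only if column $B$ has almost disappeared from player 1's memory. With a fixed memory length, a sufficiently long run of column $A$ eventually occurs by chance. With a rapidly growing memory, it may never occur. The next section locates the boundary between these two situations.

## 4. REGRET BASED DYNAMICS WITH GROWING MEMORY AND OPTIONAL INERTIA

Fix a deterministic *schedule* of memory lengths $1\le h_1\le h_2\le\cdots$ with $h_2>1$, and put $\rho_k=1/h_k$. Player $i$ updates his regret vector by
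$$R_i(k+1)=(1-\rho_k)R_i(k)+\rho_k\,r_i(y(k)),\qquad R_i(1)=0.\tag{2}$$
A constant schedule gives the fading memory of [11], and $h_k=k$ gives the ordinary average. The case $\rho_k\equiv1$, although formally allowed in [11], must be excluded. In that case no regret is positive after an equilibrium is played, so the players randomize again.

At step $k>1$, player $i$ draws his action from
$$\alpha_i(k)\,RB_i(R_i(k))+(1-\alpha_i(k))\,\mathbf v^{y_i(k-1)},$$
where $\mathbf v^a$ is the point mass at $a$. The number $\alpha_i(k)$ may depend on the past, and lies in $[\varepsilon,1]$ for a constant $\varepsilon\in(0,1]$. We say that the players *have inertia* if $\alpha_i(k)\le\bar\varepsilon$ always, for a constant $\bar\varepsilon<1$. They have *no inertia* if $\alpha_i(k)\equiv1$.

Throughout, each rule $RB_i$ maps regret vectors to distributions on $Y_i$ and has three properties:

- If $[x]^+=0$, then $RB_i(x)$ is uniform.
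- If $[x]^+\neq0$, then $RB_i^a(x)>0$ exactly when $x^a>0$.
- For each $c>0$, the function $RB_i^a$ is bounded away from zero on bounded subsets of $\{x:x^a\ge c\}$.

The third property follows from the second under the continuity assumed in [11]. To work without inertia we use two more conditions. Call $a$ a *leader* of $x$ if $x^a=\max x$.

**ASSUMPTION 4.1.** *There is $\kappa>0$ such that $RB_i^a(x)\ge\kappa$ whenever $a$ is a leader of $x$.*

**ASSUMPTION 4.2.** *On each bounded set of vectors $x$, there are $\kappa',p>0$ such that $RB_i^a(x)\ge\kappa'(x^a/\max x)^p$ whenever $x^a>0$.*

Assumption 4.1 holds with $\kappa=1/m$ for any rule that gives leaders the highest probability. Both assumptions hold for regret matching (1). They also hold for the other example in [11], whose weights are $e^{x^a/\tau}I\{x^a>0\}$ with $\tau>0$.

**THEOREM 4.1.** *Let the game satisfy Assumption 2.1. In each of the following cases, $y(k)$ is almost surely equal to a single strict Nash equilibrium for all large $k$.*

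*(a) The schedule is constant, and Assumption 4.1 holds.*

*(b) The $h_k$ are integers, Assumptions 4.1 and 4.2 hold, and*
$$\liminf_{k\to\infty}\frac{h_k\log h_k}{\log k}=0.$$

*(c) The players have inertia, and*
$$\liminf_{k\to\infty}\frac{h_k}{\log k}=0.$$

*Cases (a) and (b) require no inertia. In case (a), the probability that play has not settled by step $k$ decays geometrically. In cases (b) and (c), it is at most $\exp(-k^{1-o(1)})$ if the lower limit is a limit.*

The theorem of [11] is case (c) with a constant schedule and no ties. The next result shows that the condition in (c) cannot be weakened.

**THEOREM 4.2.** *Suppose that $\liminf_k h_k/\log k>0$ and that Assumption 4.1 holds. For every $\eta>0$ and all sufficiently large $M$, play in $G_M$ starting from $y(1)=(A,B)$ never uses row $E$ with probability at least $\varepsilon(1-\eta)$. On this event no pure Nash equilibrium is ever played.*

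With no inertia we may take $\varepsilon=1$, so the probability of failure can be arbitrarily close to one.

The proofs are in Appendices A and B. As in [11, 16], we prove convergence by finding, after any history, a finite continuation that is sufficiently likely and ends at an absorbing state. With inertia, one can hold each profile of an improvement path until the regrets reflect it. Without inertia, the probability of holding a profile has no positive lower bound. A player who has long played a best reply has an exponentially small regret for it, and may abandon it almost certainly once another regret becomes positive.

Our continuation lets such a player switch, and then restarts the path. The difficulty is that his new regret may also be tiny, so that he interrupts again. However, each interruption increases his rescaled maximal regret. Moreover, when he returns to an earlier action, the increase belongs to a fixed finite set of weighted payoff sums. This bounds the number of interruptions. For growing memory, a linear dependence argument supplies the required quantitative bound for arbitrary real payoffs.

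## 5. ILLUSTRATIONS

### 5.1 The Memory Threshold

Call the dynamics *universally convergent* if play converges almost surely to a pure Nash equilibrium, from every first profile, in every weakly acyclic game without ties. The two theorems immediately give the following.

**COROLLARY 5.1.** *With inertia and rules satisfying Assumption 4.1, the dynamics are universally convergent if and only if $\liminf_k h_k/\log k=0$. With or without inertia, regret matching with $h_k=2+\lfloor(\log k)^\gamma\rfloor$, $\gamma>0$, is universally convergent if and only if $\gamma<1$.*

The logarithm arises for the same reason as in simulated annealing [6]: escape requires an event whose probability is exponentially small in the parameter being increased.

### 5.2 A Convergent No-Regret Algorithm

The next statement adapts Blackwell's argument [2, 7]; see [3] for discounted regret. We include a proof in Appendix C.

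**PROPOSITION 5.1.** *Suppose that $h_k\to\infty$ and $h_k=o(k)$. If player $i$ uses (1) and (2) with no inertia, then, against arbitrary strategies of the others,*
$$\limsup_{k\to\infty}\ \max_{a\in Y_i}\ \frac1k\sum_{t=1}^k r_i^a(y(t))\le0\quad\text{almost surely.}$$

Thus regret matching with $h_k=2+\lfloor\sqrt{\log k}\rfloor$ has no regret in the usual undiscounted sense. When all players use it, Theorem 4.1(b) shows that they settle at a strict equilibrium in every game satisfying Assumption 2.1, including every congestion game without ties. The settling time has finite moments of all orders. The algorithm has no game-dependent parameter and differs from ordinary regret matching only in its averaging weights.

## 6. CONCLUSIONS

The two features introduced in [11] play different roles. Inertia can be dropped. Fading memory can be weakened enough to restore the no-regret property, but any memory of at least logarithmic length fails in some weakly acyclic game without ties.

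The threshold is exact when there is inertia. Without inertia, our result for growing memory uses integer lengths and leaves a gap of a factor $\log\log k$. We do not know whether either restriction is necessary. Our bounds on the settling time also depend heavily on the size of the game.

## APPENDIX

## A. PROOF OF THEOREM 4.1

We proceed through a series of claims. The absorbing state, the holding of profiles, and the departure and return used below come from [11]. The treatment of interruptions is the new ingredient.

Let $q=|Y|$. Let $D$ and $\delta$ be the largest and the smallest nonzero values of $|r_i^a(y)|$. By (2), all regrets lie in $[-D,D]$, and
$$R_i^{y_i(t)}(t+1)=(1-\rho_t)R_i^{y_i(t)}(t).\tag{3}$$
The letter $C$ denotes constants that may change from line to line. They depend only on the game, the rules, $\varepsilon$ and $\bar\varepsilon$.

Call a step $t\ge2$ *locked* if $y(t-1)$ is a strict equilibrium and, for every $i$, the only positive coordinate of $R_i(t)$ is that of $y_i(t-1)$.

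**CLAIM A.1.** *If step $t$ is locked, then $y(s)=y(t-1)$ for all $s\ge t$.*

PROOF. Every player repeats his action at step $t$ with probability one. Its regret stays positive by (3), and his other regrets stay nonpositive by (2). Hence step $t+1$ is locked. □

Fix $h>1$ and put $\rho=1/h$, $\lambda=1-\rho$, and
$$N=\lceil h\log(4D/\delta)\rceil,\quad J=n+nm(q+1),\quad \ell=(q+2n)N+1,\quad T=(J+1)\ell.$$
Then $T\le Ch$. A *window for $h$* is an interval of steps $[k,k+T]$, with $k\ge2$, on which $h_t=h$ in cases (a) and (b), or $h_t\le h$ in case (c).

Since $2D\lambda^N\le\delta/2$, if a profile $y$ is played at steps $t-N,\dots,t-1$ of a window, then
$$|R_i^a(t)-r_i^a(y)|\le\delta/2\quad\text{for all }i,a.\tag{4}$$

In cases (a) and (b), define $Z_i^a(t)=\lambda^{-(t-k)}R_i^a(t)$ on the window. Then
$$Z_i^a(t+1)-Z_i^a(t)=\rho\lambda^{-(t+1-k)}r_i^a(y(t)).\tag{5}$$
Zero is a value of $r_i^a$. Therefore, for $k\le t<t'\le k+T$, the difference $Z_i^a(t')-Z_i^a(t)$ belongs to the finite set
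$$\mathcal D_i^a:=\Big\{\sum_{s=1}^T\rho\lambda^{-s}r_i^a(y^s):\ y^1,\dots,y^T\in Y\Big\}.$$
This set does not depend on $k$ or on the history.

We choose two parameters $K$ and $\sigma$:

- In case (a), let $K=1$ and $\sigma=\min\{\delta/2,\lambda^Tg\}$, where $g$ is the smallest positive element of $\bigcup_{i,a}\mathcal D_i^a$.
- In case (b), where $h\ge2$ is an integer, let $H=Th^T$, $K=qH^q+2$ and $\sigma=\rho\delta$.

In both cases $0<\sigma\le\delta/2$. In case (b), $\log K\le Ch\log h$.

**CLAIM A.2.** *In case (b), there are no positive $\Delta_1,\dots,\Delta_{q+1}\in\mathcal D_i^a$ with $\Delta_{l+1}\ge(K-1)\Delta_l$ for all $l\le q$.*

PROOF. Suppose there are. Each number
$$h(h-1)^T\rho\lambda^{-s}=h^s(h-1)^{T-s}$$
is a positive integer at most $h^T$. Hence
$$h(h-1)^T\Delta_l=\sum_{y\in Y}c_l(y)\,r_i^a(y)$$
for nonzero integer vectors $c_l\in\mathbf Z^q$ with $\|c_l\|_1\le H$.

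Let $j\le q+1$ be the first index for which $c_1,\dots,c_j$ are linearly dependent, and write $c_j=\sum_{l<j}x_lc_l$. Choose $j-1$ coordinates on which $c_1,\dots,c_{j-1}$ are independent. By Cramer's rule, each $x_l$ is a ratio of determinants. The denominator is a nonzero integer, and the numerator has absolute value at most $H^q$ by Hadamard's inequality. Thus
$$\Delta_j=\sum_{l<j}x_l\Delta_l\le qH^q\Delta_{j-1}<(K-1)\Delta_{j-1},$$
a contradiction. □

**The script.** Fix a window and any history before step $k$. We define a deterministic continuation $y(k),y(k+1),\dots$ inside the window, called the *script*. All regrets below are computed along it. Write $\mu_i(t)=\max R_i(t)$.

In cases (a) and (b), player $i$ is *awake* at step $t$ if $R_i^{y_i(s)}(s)\ge\sigma$ for some $k\le s<t$. Otherwise he is *asleep*. In case (c), no player is ever asleep.

At a *reset*, every sleeping player with $\mu_i(t)>0$ plays a leader, and all other players repeat their actions. At a *pause*, everyone repeats. Step $k$ is a reset.

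Objections are defined only at steps $t>k$ that do not immediately follow a pause. At such a step, a sleeping player with $\mu_i(t)>0$

- *objects* if $R_i^{y_i(t-1)}(t)<\mu_i(t)$;
- *objects strongly* if $R_i^{y_i(t-1)}(t)<\mu_i(t)/K$.

At each step $t>k$, the script follows the first applicable rule.

**S1.** If step $t-1$ was a pause, or someone objects strongly, reset.

**S2.** If someone objects, pause.

**S3.** If fewer than $N$ steps have been played since the last reset or move, counting that step, repeat $y(t-1)$.

**S4.** Otherwise put $y=y(t-1)$ and take the first applicable option below. The first three are called *moves*, and players not involved in a move repeat their actions.

- If the latest move since the last reset was a departure, the player who departed *returns* to his former action.
- If $y$ is not a strict equilibrium, play the next profile on a shortest path from $y$ as in Assumption 2.1.
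- If $R_i^{y_i}(t)\le0$ for some $i$, one such player *departs* to any other action.
- Stop.

Pauses occur only in case (b). In case (c), the only reset is step $k$.

**CLAIM A.3.** *The script has the following properties.*

1. *A departing player has no positive regret. Any other player who changes action in a move chooses an action with regret at least $\delta/2$, and is not asleep.*
2. *Once a player plays an action with positive regret, he does so at all later steps. In cases (a) and (b), an awake player plays an action with regret at least $\lambda^T\sigma$.*
3. *A sleeping player with $\mu_i(t)>0$ plays a leader at step $t$, unless $t$ is a pause at which he objects.*
4. *A player who objects at a pause $t$ is awake from step $t+2$ on. Hence each player objects at no more than one pause.*

PROOF. (1) Both assertions about regrets follow from (4), because departures are made from strict equilibria and all other changes in a move have gain at least $\delta$. Suppose a sleeping player makes a change of the second kind at step $t$. He does not object, so his previous action is a leader and has regret at least $\delta/2$. By (3), $R_i^{y_i(t-1)}(t-1)\ge\delta/2\geq\sigma$. Thus he is awake, a contradiction.

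(2) Repeating an action multiplies its regret by $1-\rho_t>0$. A change at a reset is made only by a sleeping player, and leads to an action with positive regret. A player whose current action has positive regret does not depart, and any other move gives him an action with regret at least $\delta/2$. Both assertions follow.

(3) At a reset this is the definition. At any other step, if he does not object, his previous action is a leader. By part 1 he repeats it.

(4) Let $a=y_i(t-1)$, and let $b$ be a leader at step $t$. The objection is not strong, so $R_i^a(t)>0$ and hence $R_i^a(t-1)>0$. Step $t-1$ was not a pause, so $a$ was then a leader by part 3. Since $b$ has overtaken $a$, (2) gives $r_i^b(y(t-1))>0$. This gain is therefore at least $\delta$.

The pause repeats $y(t-1)$, so $R_i^b(t+1)\ge\rho\delta=\sigma$. At the reset $t+1$, the player is either already awake or plays a leader. In both cases he is awake at step $t+2$. □

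**CLAIM A.4.** *Each player objects strongly at most $m(q+1)$ times in the window.*

PROOF. Only cases (a) and (b) need proof. Fix $i$ and put $Z(t)=\max_aZ_i^a(t)$. Suppose that he objects strongly at steps $t<t'$. He is asleep through step $t'$ and, by Claim A.3(4), has not objected at any earlier pause.

By Claim A.3(3), he plays a leader at each step $s\in[t,t')$ with $Z(s)>0$. By (5), the coordinate of the action played does not change. Since $Z(t)>0$, induction shows that $Z$ is positive and nondecreasing on $[t,t']$. The strong objection at $t'$ now gives
$$Z(t')>KZ_i^{y_i(t'-1)}(t')=KZ(t'-1)\ge KZ(t).$$

If he objects strongly more than $m(q+1)$ times, then he plays the same leader $b$ at $q+2$ of these steps, say $t_0<\dots<t_{q+1}$. Put $z_l=Z_i^b(t_l)=Z(t_l)$. Then $z_l>Kz_{l-1}>0$, so the numbers $\Delta_l=z_l-z_{l-1}$ are positive elements of $\mathcal D_i^b$.

In case (a), $z_1>\Delta_1\ge g$, so $R_i^b(t_1)\ge\lambda^Tg\ge\sigma$. He is then awake at step $t_2$, a contradiction. In case (b),
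$$\Delta_{l+1}>(K-1)z_l>(K-1)\Delta_l,$$
contrary to Claim A.2. □

**CLAIM A.5.** *The script stops at a locked step no later than $k+T$.*

PROOF. Every reset after step $k$ follows a pause or is caused by a strong objection. By Claims A.3(4) and A.4, the window contains at most $J$ such resets.

After a reset, and until the next reset or the stop, the script makes at most $q-1$ moves toward a strict equilibrium. It then makes only departures and returns. A player who has returned never departs again, by Claim A.3(1) and (2). There are thus at most $q-1+2n$ moves. Each profile is held for at most $N$ steps, apart from one possible pause.

Consequently the next reset or the stop comes within $\ell$ steps, and the script stops by step $k+(J+1)\ell=k+T$. At the stop, the last profile is a strict equilibrium and each of its actions has positive regret. By (4), every other action has negative regret. □

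**CLAIM A.6.** *Given any history before step $k$, play follows the script with probability at least*

- *a positive number independent of $k$ and of the history, in case (a);*
- *$\exp(-Ch\log h)$, in case (b);*
- *$\exp(-Ch)$, in case (c).*

PROOF. The probability is a product of at most $nT$ conditional probabilities, one for each player and step.

In case (c), a repetition has probability at least $1-\bar\varepsilon$, and a departure has probability at least $\varepsilon/m$. Any other change leads to an action with regret at least $\delta/2$, so its probability is bounded below by a positive constant. Since $T\le Ch$, the bound follows.

In cases (a) and (b), Claim A.3 leaves three kinds of factors.

(i) A sleeping player plays a leader or has no positive regret. The factor is at least $\varepsilon\min\{\kappa,1/m\}$.

(ii) An awake player plays an action with regret at least $\lambda^T\sigma$. In case (a), the third standing property of the rules gives a fixed positive lower bound. In case (b), $\lambda^T\ge e^{-2T/h}\ge e^{-C}$. By Assumption 4.2, the factor is at least $\varepsilon\kappa'(\lambda^T\sigma/D)^p\ge h^{-C}$.

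(iii) A player objects at a pause and repeats his action. This happens only in case (b), and at most $n$ times in total. The objection is not strong, so the factor is at least $\varepsilon\kappa'K^{-p}\ge\exp(-Ch\log h)$.

Multiplying the factors proves the claim. □

**FINAL STEP.** Let $P_k$ be the probability that no step up to $k$ is locked. By Claim A.1, it suffices to show that $P_k\to0$. Since $P_k$ is nonincreasing, convergence along a subsequence is enough. The bounds of Claim A.6 hold after every history, so they can be applied successively to disjoint windows.

In case (a), this gives geometric decay at once.

In case (b), the numbers $h_2,\dots,h_k$ are nondecreasing integers in $[2,h_k]$. Some value $h\le h_k$ is therefore taken at $(k-1)/h_k$ or more consecutive steps. Dividing these steps into windows for $h$ gives
$$P_k\le\exp\Big(-\Big\lfloor\frac{k-1}{Ch_k^2}\Big\rfloor e^{-Ch_k\log h_k}\Big).$$

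In case (c), dividing $[2,k]$ into windows for $h=h_k$ gives
$$P_k\le\exp\Big(-\Big\lfloor\frac{k-1}{Ch_k}\Big\rfloor e^{-Ch_k}\Big).$$

Each bound is $\exp(-k^{1-o(1)})$ along any sequence of steps on which the corresponding ratio in the theorem tends to zero. This completes the proof. □

## B. PROOF OF THEOREM 4.2

As in [10], the aim is to keep the regret of a sometimes profitable action negative forever. Choose $c>0$ such that $h_j\ge c\log j$ for all $j\ge3$. Put $\beta=\varepsilon\kappa\le1$ and $\theta=\beta/8$. Choose $L\ge4/\beta$ so large that
$$2\sum_{j\ge3}j^{-c\beta^2L/2}\le\eta.$$
These constants do not depend on $M$.

After $y(1)=(A,B)$, player 1 has positive regret only for $B$. He therefore plays $B$ at step 2 with probability at least $\varepsilon$. We condition on any first two steps of this kind. By (3) and induction,
$$R_1^{y_1(t)}(t)>0\quad\text{for all }t\ge2,\tag{6}$$
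because he either repeats his action or draws one with positive regret.

The *weight* of an interval $Q$ of steps is $w(Q)=\sum_{t\in Q}\rho_t$. The *block* starting at $j\ge3$ is the shortest interval starting at $j$ with weight at least $L$, if one exists. Its weight is less than $L+1$. Let $X_i(t)$ indicate that player $i$ plays a leader at step $t$.

**CLAIM B.1.** *With conditional probability at least $1-\eta$,*
$$\sum_{t\in Q}\rho_tX_i(t)>\frac\beta2\,w(Q)\quad\text{for every block }Q\text{ and }i=1,2.\tag{7}$$

PROOF. We use the Hoeffding–Azuma inequality [3, 9]. It states that if martingale differences lie in predictable intervals of deterministic lengths $b_t$, then their sum is at most $-x<0$ with probability at most $\exp(-2x^2/\sum b_t^2)$.

Given the past, $X_i(t)$ has mean at least $\beta$. For the block $Q$ starting at $j$, we have $\sum_{t\in Q}\rho_t^2\le w(Q)/h_j$. Hence (7) fails for this block and a given player with probability at most
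$$\exp(-\beta^2w(Q)h_j/2)\le j^{-c\beta^2L/2}.$$
Sum over $j$ and $i$. □

Assume (7) from now on. Let $\zeta\le\infty$ be the first step at which row $E$ is played. For $S\subseteq Y$, define
$$f_S(1)=0,\qquad f_S(t+1)=(1-\rho_t)f_S(t)+\rho_tI\{y(t)\in S\}.$$
These numbers lie in $[0,1]$. Summing the recursion over an interval $Q$ gives
$$\sum_{t\in Q}\rho_tI\{y(t)\in S\}\le1+\sum_{t\in Q}\rho_tf_S(t).\tag{8}$$

Write $u$, $v$ and $F$ for $f_S$ when $S$ is row $A$, column $B$ and all of $Y$, respectively. At every step $t\le\zeta$, the payoffs in Figure 1 give
$$R_1^B\le2v-u,\qquad R_1^A-R_1^B=F-2v,\qquad R_2^B-R_2^A=2u-F,\qquad R_1^E\le2-Mv.\tag{9}$$

**CLAIM B.2.** *Any interval in $[3,\zeta)$ on which $v<\theta$ has weight less than $4(L+1)$.*

PROOF. Otherwise it contains four consecutive blocks $Q_0,Q_1,Q_2,Q_3$. After $Q_0$ we have $F\ge1-e^{-L}>3/4$. By (9), row $B$ is not a leader on $Q_1$. Row $E$ is not played there, so $X_1(t)=1$ implies $y_1(t)=A$.

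If $u<2\theta$ throughout $Q_1$, then (7) and (8) give
$$\frac\beta2w(Q_1)<1+\frac\beta4w(Q_1).$$
This contradicts $w(Q_1)\ge4/\beta$. Hence $u\ge2\theta$ at some step of $Q_1$.

At any step of the interval with $u\ge2\theta$, (9) gives $R_1^B<0$. By (6), player 1 then plays $A$, and $u$ does not decrease. It follows that he plays $A$ throughout $Q_2$ and $Q_3$. Thus $u\ge1-e^{-L}>3/4$ on $Q_3$.

By (9), column $B$ is the only leader of player 2 on $Q_3$. Now (7) and (8) give $\frac\beta2w(Q_3)<1+\theta w(Q_3)$, which contradicts $w(Q_3)\ge4/\beta$. □

**FINAL STEP.** Suppose that $\zeta<\infty$. Let $j$ be the last step in $[2,\zeta]$ with $v(j)\ge\theta$, or $j=2$ if there is none. Since $v(2)=\rho_1$, we have $v(j)\ge\min\{\theta,\rho_1\}$. Claim B.2, applied to $[j+1,\zeta-1]$, gives $\sum_{t=j}^{\zeta-1}\rho_t\le4L+5$.

For $t\ge2$,
$$v(t+1)\ge(1-\rho_t)v(t)\ge e^{-\rho_t/(1-\rho_2)}v(t).$$
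Therefore
$$v(\zeta)\ge v_0:=\min\{\theta,\rho_1\}\exp\Big(-\frac{4L+5}{1-\rho_2}\Big).$$
If $M>2/v_0$, then (9) gives $R_1^E(\zeta)<0$, contrary to (6). Hence $\zeta=\infty$ on an event of probability at least $\varepsilon(1-\eta)$. □

## C. PROOF OF PROPOSITION 5.1

Omit the index $i$ and write $r_t=r(y(t))$. Since the schedule is nondecreasing, summation by parts gives, for any bounded real sequence $(x_t)$,
$$\Big|\sum_{t\le k}h_t(x_{t+1}-x_t)\Big|\le2h_k\sup_t|x_t|.\tag{10}$$

Put $V_t=\|[R(t)]^+\|_2^2$ and $\xi_t=2(1-\rho_t)\langle[R(t)]^+,r_t\rangle$. Under (1), $\xi_t$ has mean zero given the past and the other players' current actions. The $\xi_t$ are thus bounded martingale differences, and $\sum_{t\le k}\xi_t=o(k)$ almost surely.

Let $D$ bound all gains in absolute value. From (2),
$$V_{t+1}\le\big\|(1-\rho_t)[R(t)]^++\rho_tr_t\big\|_2^2\le(1-\rho_t)V_t+\rho_t\xi_t+\rho_t^2mD^2.$$
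Hence $V_t\le h_t(V_t-V_{t+1})+\xi_t+\rho_tmD^2$. Using (10), $h_k=o(k)$ and $\rho_t\to0$, we obtain $\sum_{t\le k}V_t=o(k)$ almost surely.

Finally, $r_t^a=h_t(R^a(t+1)-R^a(t))+R^a(t)$. By (10) and the Cauchy–Schwarz inequality,
$$\sum_{t\le k}r_t^a\le2Dh_k+\Big(k\sum_{t\le k}V_t\Big)^{1/2}=o(k)$$
almost surely, for every action $a$. □
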